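\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,square]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{When Harvesting Quotas Raise the Risk of Depleting a Stochastic Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a harvesting quota protects a population once the harvester, who maximizes the long-run average yield, has adapted to it. For a persistent diffusion with a smooth, strictly concave drift and proportional noise, we show that every tightening of a constant quota increases the time spent below any level under the harvester's new threshold. At such levels, every constant quota is riskier than unrestricted harvesting. We then determine all pairs of yield and risk that non-decreasing quotas can produce, and we compute the leading effect of a smooth, lenient quota on the stationary distribution. In the logistic model, sufficiently lenient caps on catch or on effort also reduce the mean biomass.
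\end{abstract}

\section{Introduction}

The management of a fluctuating population involves two quantities, the yield and the risk that the stock falls to a very low level. Beddington and May~\cite{BM} pointed out that harvesting can destabilize such a population, especially when a fixed catch is taken regardless of the stock. Lande, Engen and S\ae ther~\cite{LES,LSE} showed the advantages of \emph{threshold} strategies, which suspend harvesting when the stock is small. Whittle and Horwood~\cite{WH} observed that the time to extinction reacts much more strongly to the choice of policy than the yield does.

Threshold strategies are also what a harvester chooses when the only aim is the long-run average yield. Without restrictions on the harvesting rate, it is optimal to reflect the population at a barrier, see Alvarez and Hening~\cite{AH} and the extensions in \cite{LLZ,Sa}. The problem with bounded effort was considered in \cite{AP} and solved by Hening et al.~\cite{HNUW}. Recently, Ekstr\"om, Mata and Saarinen~\cite{EMS} proposed to leave profit to the harvester and sustainability to a regulator, who bounds the harvesting rate by a non-decreasing function of the biomass. They give conditions under which the harvester responds with a threshold strategy. They also show that the threshold increases with the quota and converges to the reflecting barrier.

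These results raise the question of whether the regulator gains anything. A tighter quota slows the removal of biomass above the threshold, which helps the population. It also lowers the threshold, so that harvesting takes place at levels which an unregulated harvester would have left alone. The second effect resembles the green paradox of Sinn~\cite{Sinn}, in which the prospect of regulation speeds up the extraction of an exhaustible resource. We are not aware of earlier work that determines the net effect in the harvesting problem.

Our main contribution is to show that for constant quotas the second effect always wins at low stock levels. We consider a persistent population with a smooth, strictly concave drift and proportional noise. Below the harvester's threshold, a quota $k$ multiplies the stationary density by a constant $R(k)$, relative to unrestricted optimal harvesting. The same constant divides, asymptotically, the expected time to reach a very low level. We prove that $R$ is strictly decreasing on constant quotas and always exceeds one. This holds for every size of the quota and every noise level at which the population persists.

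We also treat quotas that depend on the biomass. For each yield we find the exact range of $R$, and we show that its maximum is attained by the constant quota. For lenient quotas that are smooth near the reflecting barrier, the two effects cancel to first order, and we compute the second-order term. It shows that lenient caps on effort raise the risk as well, and that in the logistic model lenient caps on catch or effort lower the mean biomass. Finally, for continuous quotas that allow more than the maximum sustainable yield, we find the limit of $R$ as the noise vanishes. This limit can be arbitrarily large, although the loss of yield tends to zero.

The remaining sections are arranged as follows. Section~\ref{sec:model} describes the model, and Section~\ref{sec:threshold} identifies the harvester's response and defines $R$. Constant quotas are treated in Section~\ref{sec:constant}. Section~\ref{sec:comparative} compares quotas of equal yield, and Section~\ref{sec:limits} contains the two limit results. Section~\ref{sec:illustration} works out the logistic example.

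\section{Problem formulation and main assumptions}\label{sec:model}

Let $W$ be a Wiener process on a filtered probability space satisfying the usual conditions. The biomass evolves according to
\begin{equation}\label{eq:sde}
dX_t=\mu(X_t)\,dt+\sigma X_t\,dW_t-d\nu_t,\qquad X_0=x>0,
\end{equation}
where $\sigma>0$ is a constant and $\nu$ is the cumulative harvest. A \emph{quota} is a non-decreasing function $k:(0,\infty)\to(0,\infty)$. A control $\nu_t=\int_0^th_s\,ds$ is \emph{admissible} for $k$ if $h$ is progressively measurable, \eqref{eq:sde} has a unique strong solution until $X$ hits $0$, and $0\le h_t\le k(X_t)$ until that time, after which $h=0$. The harvester maximizes
\[
J(x;\nu)=\liminf_{T\to\infty}\frac{\mathbb E_x[\nu_T]}{T}.
\]
The following conditions are in force throughout.

\begin{assumption}\label{ass}
The drift $\mu$ belongs to $C^1([0,\infty))\cap C^2((0,\infty))$, and
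\begin{enumerate}
\item[(i)] $\mu(0)=0$, $\mu''<0$ on $(0,\infty)$, and $\mu(x)<0$ for large $x$;
\item[(ii)] $\mu'(0)>\sigma^2/2$.
\end{enumerate}
\end{assumption}

Condition (ii) says that the unharvested population persists. We denote the maximizer of $\mu$ by $x^*$ and put
\[
\lambda=2/\sigma^2,\qquad \alpha=\lambda\mu'(0)-1>0.
\]
The scale density and the speed measure of the unharvested process are
\[
S'(x)=\exp\Big(-\lambda\int_1^x\frac{\mu(y)}{y^2}\,dy\Big),\qquad m(dx)=m'(x)\,dx=\frac{\lambda\,dx}{x^2S'(x)}.
\]
We have $(1/S')'=\mu m'$. Moreover, $1/S'(x)=x^{\alpha+1+o(1)}$ as $x\to0$, and $1/S'$ decays at least like a negative power at infinity. Hence the functions $1$, $x$ and $\mu$ are $m$-integrable, and $\int_0^\infty\mu\,dm=0$. Let
\[
M(x)=m((0,x)),\qquad G(x)=\frac{1}{M(x)}\int_0^x\mu\,dm=\frac{1}{S'(x)M(x)}.
\]
Then $G(0+)=G(\infty)=0$ and
\begin{equation}\label{eq:G'}
G'(x)=\frac{m'(x)}{M(x)}\big(\mu(x)-G(x)\big)=\frac{\lambda G(x)}{x^2}\big(\mu(x)-G(x)\big).
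\end{equation}
The function $M(\mu-G)$ vanishes at $0$, has derivative $M\mu'$ and is eventually negative. It therefore has exactly one positive zero $x'$, and $x'>x^*$. Thus $G$ is strictly increasing with $G<\mu$ on $(0,x')$, and strictly decreasing with $G>\mu$ on $(x',\infty)$.

By \cite[Theorem 2.1]{AH}, reflection at $x'$ is optimal when all non-decreasing adapted controls are allowed. Its yield and stationary distribution are
\[
\beta_\infty=G(x')=\mu(x'),\qquad \pi_\infty(dx)=\frac{\mathbf 1_{(0,x')}(x)\,m(dx)}{M(x')}.
\]
This is the outcome with which quotas will be compared.

\begin{lemma}\label{lem:G}
We have $\mu(x)-G(x)<x/\lambda$ for all $x>0$, and $G(x)/x\to\alpha/\lambda$ as $x\to0$.
\end{lemma}

\begin{proof}
The function $1/(xS'(x))$ vanishes at $0$ and has derivative $(\mu(x)/x-1/\lambda)m'(x)$. Hence
\[
\frac{G(x)}{x}=\frac1{M(x)}\int_0^x\frac{\mu(y)}{y}\,m(dy)-\frac1\lambda .
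\]
Both claims follow, since $\mu(y)/y$ decreases strictly from $\mu'(0)$.
\end{proof}

\section{Threshold strategies}\label{sec:threshold}

We first identify the harvester's response. The characterization of the threshold, its monotonicity and its convergence to $x'$ are due to \cite{EMS}. That paper requires the permanently harvested process to have a finite speed measure, which fails for every constant quota in our model. We therefore include proofs.

The threshold strategy at $b>0$ is given by $h_t=k(X_t)\mathbf 1_{\{X_t\ge b\}}$. With
\[
w(x)=w_{k,b}(x)=\exp\Big(-\lambda\int_b^{x\vee b}\frac{k(y)}{y^2}\,dy\Big),\qquad Z=Z(k,b)=\int_0^\infty w\,dm,
\]
the controlled diffusion has scale density $S'/w$ and speed measure $w\,dm$. It is positive recurrent, with stationary distribution $w\,dm/Z$. Since $(w/S')'=(\mu-k\mathbf 1_{[b,\infty)})wm'$ almost everywhere,
\begin{equation}\label{eq:flux}
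\int_x^\infty(k-\mu)w\,dm=\frac{w(x)}{S'(x)},\qquad x\ge b .
\end{equation}
The stationary yield is therefore
\begin{equation}\label{eq:Y}
Y(k,b)=\frac1Z\int_b^\infty kw\,dm=\frac1Z\int_0^\infty\mu w\,dm=G(b)+\frac{\Phi_k(b)}{Z},
\end{equation}
where
\[
\Phi_k(b)=\int_b^\infty\big(\mu-G(b)\big)w_{k,b}\,dm .
\]
The function $Y$ is locally Lipschitz in $b$, and at continuity points of $k$,
\begin{equation}\label{eq:dY}
\partial_bY=\frac{\lambda k(b)}{b^2Z}\int_b^\infty(\mu-Y)w\,dm=\frac{\lambda k(b)M(b)}{b^2Z^2}\,\Phi_k(b).
\end{equation}

\begin{lemma}\label{lem:b}
For each quota $k$ there is a point $b_k\in(0,x')$ such that $\Phi_k>0$ on $(0,b_k)$ and $\Phi_k<0$ on $(b_k,\infty)$. If $k<\tilde k$ everywhere, then $b_k<b_{\tilde k}$. Moreover, $b_{nk}\to x'$ as $n\to\infty$ and $b_{nk}\to0$ as $n\to0$.
\end{lemma}

\begin{proof}
For $b\ge x'$ we have $\mu<G(b)$ on $(b,\infty)$, so $\Phi_k(b)<0$. Put $v(x)=\exp(-\lambda\int_1^xk(y)y^{-2}dy)$ and
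\[
\Psi(b)=v(b)\Phi_k(b)=\int_b^\infty(\mu-G(b))v\,dm.
\]
On $(0,x')$,
\begin{equation}\label{eq:Psi}
\Psi'(b)=-(\mu(b)-G(b))v(b)m'(b)-G'(b)\int_b^\infty v\,dm<0 .
\end{equation}
As $b\downarrow0$, the functions $(\mu-G(b))\mathbf 1_{(b,\infty)}$ increase to $\mu$, so $\Psi(0+)=\int_0^\infty\mu v\,dm\in(-\infty,\infty]$. If this integral is finite, then $\int_0^1v(x)/(xS'(x))\,dx<\infty$, so $v/S'\to0$ along a sequence tending to $0$. By \eqref{eq:flux} the integral then equals $\int_0^\infty kv\,dm$. In either case $\Psi(0+)>0$, which proves the first claim.

For $b<x'$, the function $\mu-G(b)$ is positive on an interval $[b,c)$ and negative on $(c,\infty)$. If $b=b_k$, then for any quota $\tilde k$ and $\varrho=w_{\tilde k,b}/w_{k,b}$ we have
\begin{equation}\label{eq:compare}
\Phi_{\tilde k}(b)=\int_b^\infty\big(\mu-G(b)\big)\big(\varrho-\varrho(c)\big)w_{k,b}\,dm .
\end{equation}
If $\tilde k>k$, then $\varrho$ is strictly decreasing on $[b,\infty)$. Hence $\Phi_{\tilde k}(b)>0$ and $b_{\tilde k}>b$.

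Finally, fix any $b<x'$. As $n\to\infty$ we have $\Phi_{nk}(b)/w_{nk,b}(c)\to\infty$, and as $n\to0$ we have $\Phi_{nk}(b)\to\int_b^\infty(\mu-G(b))\,dm<0$. This gives the two limits.
\end{proof}

By \eqref{eq:dY}, $b_k$ is the unique maximizer of $Y(k,\cdot)$. We write
\[
\beta_k=Y(k,b_k)=G(b_k),\qquad Z_k=Z(k,b_k),\qquad \pi_k=w_{k,b_k}\,dm/Z_k .
\]
By dominated convergence and the sign change of $\Phi_k$, the numbers $b_k$, $\beta_k$ and $Z_k$ are continuous under locally bounded pointwise convergence of $k$.

The next proof modifies the solution of the Hamilton--Jacobi--Bellman equation near $0$ so that it becomes bounded from below, an idea taken from \cite{LLZ,EMS}.

\begin{proposition}[Verification]\label{prop:ver}
Every control admissible for $k$ satisfies $J(x;\nu)\le\beta_k$, and the threshold strategy at $b_k$ gives equality.
\end{proposition}

\begin{proof}
Write $b=b_k$ and $\beta=\beta_k$, and let
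\[
g(x)=\frac{S'(x)}{w(x)}\int_0^x(\beta-\mu)w\,dm .
\]
The integral vanishes at $0$, $b$ and $\infty$. Its integrand has successive signs $+,-,+$ and is negative at $b$. Hence $g>0$ on $(0,b)$ and $g<0$ on $(b,\infty)$. For almost every $x$ and all $h\in[0,k(x)]$ it follows that
\[
\tfrac12\sigma^2x^2g'+(\mu-h)g\le\tfrac12\sigma^2x^2g'+(\mu-k\mathbf 1_{[b,\infty)})g=\beta-\mu .
\]
On $(0,b)$ we have $g=\beta/G-1$, so $xg(x)$ is bounded there by Lemma~\ref{lem:G}. For $x\ge b$, \eqref{eq:flux} gives
\[
1+g(x)=\frac{S'(x)}{w(x)}\int_x^\infty(k-\beta)w\,dm .
\]
This is positive at $b$, and it remains positive because $k$ is non-decreasing.

Choose $a\in(0,b)$ with $\mu\le\beta$ on $(0,a)$. For $\varepsilon>0$ put
\[
\chi(x)=\min\big\{1,(1+\varepsilon\log(x/a))^+\big\},\qquad u(x)=\int_0^x(1+\chi g)\,dy\ge0 .
\]
Then $u'$ is locally Lipschitz and, with $K$ independent of $\varepsilon$,
\[
\tfrac12\sigma^2x^2u''+(\mu-h)u'+h\le(1-\chi)\mu+\chi\beta+\tfrac12\sigma^2x^2\chi'g\le\beta+K\varepsilon .
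\]
Apply the generalized It\^o formula up to the exit time from $(1/j,j)$, use $u\ge0$, and let $j\to\infty$. This gives $\mathbb E_x[\nu_T]\le u(x)+(\beta+K\varepsilon)T$, and hence $J(x;\nu)\le\beta$. For the threshold strategy, $\nu_T/T\to\beta$ almost surely by the ergodic theorem \cite[p.~37]{BS}, and Fatou's lemma gives the reverse inequality.
\end{proof}

We now define the \emph{relative risk} of the quota $k$ by
\[
R(k)=\frac{M(x')}{Z_k},
\]
and we say that $k$ \emph{backfires} if $R(k)>1$. This number has three interpretations.
\begin{itemize}
\item[(A)] For every $a\le b_k$, the long-run fraction of time spent below $a$ is
\[
\pi_k((0,a))=M(a)/Z_k=R(k)\,\pi_\infty((0,a)).
\]
\item[(B)] Since $\pi_k((0,a))\le M(a)/Z_k$ for all $a$, the distribution $\pi_k$ stochastically dominates $\pi_\infty$ if and only if $R(k)\le1$.
\item[(C)] Let $\tau_a$ be the first time at which $X\le a$. The classical formula for mean hitting times \cite[Chapter 15]{KT} gives, for $a<x$,
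\[
\mathbb E^k_x[\tau_a]=\int_a^x\frac{S'(y)}{w(y)}\int_y^\infty w\,dm\,dy .
\]
For $y\le b_k$ the integrand equals $(Z_k-M(y))S'(y)$. The same holds under reflection, with $b_\infty=x'$ and $Z_\infty=M(x')$. Since $S'$ is not integrable at $0$, we obtain $\mathbb E_x^\infty[\tau_a]/\mathbb E_x^k[\tau_a]\to R(k)$ as $a\to0$, for every $x>0$.
\end{itemize}

\section{A case where every tightening backfires}\label{sec:constant}

In this section the quota is a constant $\kappa>0$. We will see that the balance between the two effects of a change in $\kappa$ is decided by the mean of a certain density. The following lemma bounds that mean.

Its proof uses the cut criterion of Karlin and Novikoff~\cite{KN}. If $p$ and $\tilde p$ are probability densities such that $\tilde p-p$ is non-positive to the left of some $t_0$ and non-negative to the right of it, then $\int(t-t_0)(\tilde p-p)\,dt\ge0$. Thus $\tilde p$ has the larger mean, strictly so unless the two densities agree.

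\begin{lemma}\label{lem:key}
Let $p$ be a positive $C^1$ probability density on $[0,1)$ such that
\[
-\frac{p'(t)}{p(t)}=\psi\Big(\frac1{1-t}\Big)
\]
for a convex function $\psi$ on $[1,\infty)$. If $\delta:=p(0)-\psi(1)$ belongs to $(0,1)$, then
\[
\int_0^1tp(t)\,dt<\frac1{p(0)+\delta}.
\]
\end{lemma}

\begin{proof}
Write $r=p(0)$ and $\rho=\psi(1)=r-\delta$. We first reduce to the case of an affine $\psi$. For $\theta>-1$ let
\[
p_\theta(t)=r(1-t)^\theta e^{-(\rho-\theta)t},\qquad 0\le t<1 .
\]
Since $(1-t)e^t<1$ on $(0,1)$, the integral of $p_\theta$ decreases continuously from $\infty$ to $0$ as $\theta$ runs through $(-1,\infty)$. Fix $\theta$ so that the integral is $1$. With $z=1/(1-t)$,
\[
\big(\log(p_\theta/p)\big)'(t)=\psi(z)-\rho-\theta(z-1).
\]
The right-hand side is convex in $z$ and vanishes at $z=1$. It is therefore first non-positive and then non-negative, where either phase may be empty. As $p_\theta(0)=p(0)$, the same is true of $p_\theta-p$. The cut criterion gives
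\[
\int_0^1tp(t)\,dt\le\bar t:=\int_0^1tp_\theta(t)\,dt .
\]

Next, put $c=\rho-\theta$. Integrating $((1-t)p_\theta)'=-(\theta+1)p_\theta-c(1-t)p_\theta$ over $(0,1)$ gives $r=\theta+1+c(1-\bar t)$, that is,
\[
c\,\bar t=1-\delta .
\]
Since $\delta<1$, we conclude that $c>0$.

Finally, let $\tilde p(t)=r(1-\delta t)^{r/\delta-1}$ on $[0,1/\delta)$. This is a probability density with mean $1/(r+\delta)$, and $\tilde p(0)=p_\theta(0)$. On $[0,1)$,
\[
\big(\log(\tilde p/p_\theta)\big)'(t)=c+\frac{\theta}{1-t}-\frac{\rho}{1-\delta t}=\frac{t\,(\theta-\rho\delta+c\delta t)}{(1-t)(1-\delta t)} .
\]
Because $c>0$, this expression is again first non-positive and then non-negative, and hence so is $\tilde p-p_\theta$ on $[0,1)$. On $[1,1/\delta)$ the density $\tilde p$ is positive, whereas $p_\theta$ has no mass. The cut criterion now gives $\bar t<1/(r+\delta)$.
\end{proof}

\begin{theorem}\label{thm:main}
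Let Assumption~\ref{ass} hold. Then the relative risk $R(\kappa)$ of a constant quota is strictly decreasing in $\kappa\in(0,\infty)$, and
\[
\lim_{\kappa\to\infty}R(\kappa)=1,\qquad \lim_{\kappa\to0}R(\kappa)=e^{\alpha}\,\frac{M(x')}{M(\infty)} .
\]
In particular, every constant quota backfires.
\end{theorem}

\begin{proof}
Here $w=e^{-\kappa L}$ with the bounded function $L(x)=\lambda(1/b-1/x)^+$. Thus $Z$, $Y$ and $\Phi$ are $C^1$ in $(\kappa,b)$. By \eqref{eq:Psi} and the implicit function theorem, $b=b_\kappa$ is $C^1$ in $\kappa$. Write
\[
\beta=\beta_\kappa,\qquad D=\mu(b)-\beta>0,\qquad V=\int_b^\infty w\,dm,\qquad q=V/Z_\kappa,
\]
and let $\langle f\rangle=V^{-1}\int_b^\infty fw\,dm$. Then $\beta=\kappa q$ by \eqref{eq:Y}, and $\langle\mu\rangle=\beta$ because $\Phi_\kappa(b)=0$.

We compute $d\beta/d\kappa$ in two ways. From $\beta=G(b)$ and \eqref{eq:G'} on the one hand, and from \eqref{eq:Y} and $\partial_bY=0$ on the other,
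\[
\frac{\lambda\beta D}{b^2}\,\frac{db}{d\kappa}=\frac{d\beta}{d\kappa}=q\,\langle(\beta-\mu)L\rangle .
\]
Since $\partial_\kappa\log Z=-q\langle L\rangle$ and $\partial_b\log Z=\lambda\kappa q/b^2=\lambda\beta/b^2$, it follows that
\begin{equation}\label{eq:two}
\frac{d}{d\kappa}\log Z_\kappa=-q\langle L\rangle+\frac qD\langle(\beta-\mu)L\rangle .
\end{equation}
The first term is the direct effect of the quota, and the second comes from the shift of the threshold. An integration by parts gives
\[
\int_b^\infty(\kappa-\mu)Lw\,dm=-\int_b^\infty L\,(w/S')'\,dx=\int_b^\infty \frac{L'w}{S'}\,dx=V ,
\]
so $\langle(\kappa-\mu)L\rangle=1$. Hence \eqref{eq:two} becomes
\begin{equation}\label{eq:dZ}
\frac{d}{d\kappa}\log Z_\kappa=\frac qD\Big(1-(\kappa-\beta+D)\langle L\rangle\Big).
\end{equation}

Now substitute $t=1-b/x=bL(x)/\lambda$. The probability measure $w\,dm/V$ on $[b,\infty)$ is carried to the density
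\[
p(t)=\frac{\lambda}{bV}\,\frac{w}{S'}\Big(\frac{b}{1-t}\Big),\qquad 0\le t<1 .
\]
It satisfies the differential equation of Lemma~\ref{lem:key} with the convex function $\psi(z)=(\lambda/b)(\kappa-\mu(bz))$. By \eqref{eq:flux} we have $1/S'(b)=(\kappa-\beta)V$, and so
\[
p(0)=\frac\lambda b(\kappa-\beta),\qquad \delta=p(0)-\psi(1)=\frac{\lambda D}{b}=\frac\lambda b\big(\mu(b)-G(b)\big).
\]
Lemma~\ref{lem:G} shows that $\delta\in(0,1)$. Lemma~\ref{lem:key} therefore gives
\[
(\kappa-\beta+D)\langle L\rangle=(p(0)+\delta)\int_0^1tp(t)\,dt<1 .
\]
By \eqref{eq:dZ}, $Z_\kappa$ is strictly increasing, so $R(\kappa)$ is strictly decreasing.

It remains to find the limits. As $\kappa\to\infty$, we have $b_\kappa\to x'$ and $w\to\mathbf 1_{(0,x')}$ almost everywhere, so $Z_\kappa\to M(x')$. For small $\kappa$ we compare with the threshold $b=\kappa$, for which $w\ge e^{-\lambda}$. This gives
\[
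\kappa\ge\beta_\kappa\ge Y(\kappa,\kappa)\ge\kappa\Big(1-\frac{e^\lambda M(\kappa)}{M(\infty)}\Big),
\]
so $G(b_\kappa)/\kappa\to1$ as $\kappa\to0$. Since $b_\kappa\to0$, Lemma~\ref{lem:G} yields $\lambda\kappa/b_\kappa\to\alpha$. Consequently $w(x)\to e^{-\alpha}$ for every $x>0$, and $Z_\kappa\to e^{-\alpha}M(\infty)$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $0<\kappa_1<\kappa_2\le\infty$, where $\infty$ stands for unrestricted harvesting. Then, for $0<a<x\le b_{\kappa_1}$,
\[
\beta_{\kappa_1}<\beta_{\kappa_2},\qquad \pi_{\kappa_1}((0,a))>\pi_{\kappa_2}((0,a)),\qquad \mathbb E_x^{\kappa_1}[\tau_a]<\mathbb E_x^{\kappa_2}[\tau_a].
\]
For an arbitrary $x>0$, the last inequality holds for all sufficiently small $a$.
\end{corollary}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:b}. The others follow from (A) and (C), since $Z_{\kappa_1}<Z_{\kappa_2}$.
\end{proof}

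\begin{remark}
The levels covered by the corollary depend on the quota. For a level $a<x'$ that is fixed in advance, the conclusion is the following. A constant quota can reduce the time spent below $a$ only if $b_\kappa<a$. The harvester then keeps harvesting below $a$, and the yield is less than $\mu(a)$, the natural growth of a stock of size $a$.
\end{remark}

\section{Comparative analysis of quotas with equal yield}\label{sec:comparative}

A regulator who accepts a given loss of yield can still choose the shape of the quota. Since $\beta_k=G(b_k)$, all quotas with the same yield lead to the same threshold. One expects that the safest among them allow little harvesting just above this threshold and much harvesting at high levels. The next theorem confirms this and describes all attainable pairs of yield and risk.

Fix $\beta\in(0,\beta_\infty)$, and let $b<x'<y$ be the two solutions of $G=\beta$. By Lemma~\ref{lem:b} and continuity, exactly one constant $\kappa$ satisfies $\beta_\kappa=\beta$.

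\begin{theorem}\label{thm:range}
Let Assumption~\ref{ass} hold. Then
\[
\{R(k):k\text{ is a quota with }\beta_k=\beta\}=\Big(\frac{M(x')}{M(y)},\;R(\kappa)\Big],
\]
and the upper endpoint is attained only if $k=\kappa$ on $(b,\infty)$. Consequently, the values of $R$ over all quotas fill the interval
\[
\Big(\frac{M(x')}{M(\infty)},\;e^\alpha\frac{M(x')}{M(\infty)}\Big).
\]
\end{theorem}

\begin{proof}
Let $\beta_k=\beta$, and write $w=w_{k,b}$. We compare $w$ with two functions $\tilde w$, namely $\mathbf 1_{(0,y)}$ and $w_{\kappa,b}$. All three equal $1$ on $(0,b]$, and all three integrate to zero against $(\mu-\beta)\,dm$. For any $z>b$ we therefore have
\begin{equation}\label{eq:bath}
\int_b^\infty\big(\mu-\mu(z)\big)(w-\tilde w)\,dm=\big(\beta-\mu(z)\big)\Big(Z_k-\int_0^\infty\tilde w\,dm\Big).
\end{equation}
Let $c>b$ solve $\mu(c)=\beta$. If $z>c$, then $\mu(z)<\beta$, and $\mu-\mu(z)$ is positive on $[b,z)$ and negative on $(z,\infty)$.

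For the lower bound, take $\tilde w=\mathbf 1_{(0,y)}$ and $z=y$. Note that $y>c$, because $\mu(y)<G(y)=\beta$. The left-hand side of \eqref{eq:bath} is negative, so $Z_k<M(y)$.

For the upper bound, take $\tilde w=w_{\kappa,b}$, and suppose that $\varrho=w/\tilde w$ is not identically $1$. On $(b,\infty)$ we have $(\log\varrho)'=\lambda(\kappa-k)/x^2$ almost everywhere. Thus $\varrho$ starts at $1$ and is first non-decreasing and then non-increasing. Let $z=\sup\{x\ge b:\varrho(x)\ge1\}$. Then $\varrho\ge1$ on $[b,z)$, while on $(z,\infty)$ it is non-increasing and less than $1$. There are three cases.
\begin{itemize}
\item If $z\le c$, then \eqref{eq:compare} gives $\Phi_k(b)>0$, which contradicts $b_k=b$.
\item If $c<z<\infty$, then the left-hand side of \eqref{eq:bath} is positive, so $Z_k>Z_\kappa$.
\item If $z=\infty$, then $w\ge\tilde w$ everywhere, and again $Z_k>Z_\kappa$.
\end{itemize}

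We next show that the lower bound is sharp. For $n\ge1$ and $z>b$, let $k_{n,z}$ equal $1/n$ on $(0,z)$ and $n$ on $[z,\infty)$. The number $\Phi_{k_{n,z}}(b)$ is continuous in $z$. As $n\to\infty$ it tends to $M(z)(G(z)-\beta)$, which changes sign at $z=y$. Hence, for large $n$, there are points $z_n\to y$ at which it vanishes. The quotas $k_{n,z_n}$ have yield $\beta$, and $Z_{k_{n,z_n}}\to M(y)$ by dominated convergence.

To obtain the intermediate values, let $k$ have yield $\beta$ and put $k^\theta=(1-\theta)\kappa+\theta k$ for $\theta\in[0,1]$. The threshold $b_{nk^\theta}$ is continuous in $(n,\theta)$ and increases strictly from $0$ to $x'$ in $n$. It therefore equals $b$ for a unique $n=n(\theta)$, which is continuous in $\theta$, with $n(0)=n(1)=1$. Thus $R(n(\theta)k^\theta)$ takes every value between $R(\kappa)$ and $R(k)$.

Finally, $y\uparrow\infty$ and $\kappa\downarrow0$ as $\beta\downarrow0$, so the last claim follows from Theorem~\ref{thm:main}.
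\end{proof}

\begin{remark}
Since $M(x')/M(y)<1<R(\kappa)$, every loss of yield is compatible both with a protective quota and with one that backfires. The lower endpoint corresponds to forbidding all harvesting below $y$ and imposing no restriction above $y$.
\end{remark}

\section{Lenient quotas and small noise}\label{sec:limits}

For a quota of arbitrary shape and size we do not have a simple criterion for backfiring. In this section we obtain explicit answers in two limits.

We begin with the quotas $nk$ for large $n$. The population then overshoots the threshold by a distance of order $1/n$. It turns out that the harvester lowers the threshold by the same distance, so that only an effect of order $1/n^2$ remains. For a quota $k$ which is $C^1$ near $x'$, put
\[
\Gamma=\frac{2k'(x')}{k(x')}-\frac2{x'}-\frac{\mu''(x')}{\mu'(x')},\qquad C=\frac{\beta_\infty\sigma^2(x')^2}{4k(x')^2}.
\]
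We write $\pi(f)$ for $\int f\,d\pi$.

\begin{theorem}\label{thm:lenient}
Let Assumption~\ref{ass} hold. Let the quota $k$ and the $m$-integrable function $f$ be $C^1$ near $x'$. Then, as $n\to\infty$,
\[
\pi_{nk}(f)-\pi_\infty(f)=\frac{C}{n^2}\Big(f'(x')+\Gamma\,\big(f(x')-\pi_\infty(f)\big)\Big)+o(n^{-2}).
\]
In particular, $R(nk)=1-C\Gamma n^{-2}+o(n^{-2})$. Thus, for all large $n$, the quota $nk$ backfires if $\Gamma<0$, and $\pi_{nk}$ stochastically dominates $\pi_\infty$ if $\Gamma>0$.
\end{theorem}

\begin{proof}
We use the coordinate $s(x)=\lambda\int_{x'}^xk(y)y^{-2}dy$, which is $C^2$ near $x'$, and we regard all functions as functions of $s$. A dot denotes a derivative in $s$, and coefficients without an argument are evaluated at $s=0$. Let $v(s)=dM/ds=1/(kS')$ and $\gamma=\beta_\infty/k(x')$. From the definitions and \eqref{eq:G'},
\begin{equation}\label{eq:coef}
\frac{v}{M(x')}=\gamma,\qquad \frac{\dot v}{v}=\gamma-\frac{\dot k}{k},\qquad \dot G=0,\qquad \ddot G=\gamma\dot\mu .
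\end{equation}
Let $s_n=s(b_{nk})$, which is negative and tends to $0$. Let $\xi=s_n+\mathcal E/n$, where $\mathcal E$ is a standard exponential variable. Then $w(x)=\mathbb P(\xi>s(x))$.

Fix a small $\eta>0$. Since $w\le e^{-n\eta}$ on $\{s\ge\eta\}$, the equation $\Phi_{nk}(b_{nk})=0$ gives
\[
\mathbb E\big[(\mu(\xi)-G(s_n))\,v(\xi);\ \xi<\eta\big]=O(ne^{-n\eta}).
\]
We expand to second order and divide by $\dot\mu v\neq0$ to find
\[
\mathbb E[\xi]+\Big(\frac{\ddot\mu}{2\dot\mu}+\frac{\dot v}{v}\Big)\mathbb E[\xi^2]=\frac\gamma2s_n^2+o(s_n^2+n^{-2}).
\]
Here $\mathbb E[\xi]=s_n+1/n$ and $\mathbb E[\xi^2]=(s_n+1/n)^2+n^{-2}$. It follows first that $s_n=O(1/n)$, next that $s_n=-1/n+O(n^{-2})$, and then that
\[
\mathbb E[\xi^2]=n^{-2}+o(n^{-2}),\qquad \mathbb E[\xi]=\Big(\frac\gamma2-\frac{\ddot\mu}{2\dot\mu}-\frac{\dot v}{v}\Big)n^{-2}+o(n^{-2}).
\]

Now let $\phi=f-\pi_\infty(f)$ and $I(z)=\int_{\{s<z\}}\phi\,dm$. The function $I$ is bounded on $\mathbb R$ and vanishes at $0$. Near $0$ it is $C^2$, with derivative $\phi(z)v(z)$. By Fubini's theorem and \eqref{eq:coef},
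\begin{align*}
Z_{nk}\,\pi_{nk}(\phi)=\mathbb E[I(\xi)]&=\phi v\,\mathbb E[\xi]+\tfrac12(\dot\phi v+\phi\dot v)\,\mathbb E[\xi^2]+o(n^{-2})\\
&=\frac{v}{2n^2}\Big(\dot\phi+\phi\Big(\frac{\dot k}{k}-\frac{\ddot\mu}{\dot\mu}\Big)\Big)+o(n^{-2}).
\end{align*}
The inner bracket is the derivative in $s$ of $\log(k/|\dot\mu|)=\log\big(\lambda k^2/(x^2|\mu'|)\big)$, whose derivative in $x$ at $x'$ is $\Gamma$. Since $d/ds=\frac{\sigma^2x^2}{2k}\,d/dx$ and $v/Z_{nk}\to\gamma$, the expansion follows. For the statements about $R$, take $f=\mathbf 1_{(0,a)}$ with $a<x'$ and use (A) and (B).
\end{proof}

The next corollary covers caps on catch, $k(x)=1$, and caps on effort, $k(x)=x$. Its second part applies to the logistic drift, and more generally to $\mu(x)=rx(1-(x/K)^\theta)$ with $\theta\ge1$.

\begin{corollary}\label{cor:mean}
Let $k$ be a quota which is $C^1$ near $x'$, with $x'k'(x')\le k(x')$. Then $nk$ backfires for all large $n$. If in addition $\mu''$ is non-increasing, then there is $n_0$ such that
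\[
\pi_{nk}(f)<\pi_\infty(f)
\]
for all $n\ge n_0$ and all strictly increasing, concave, $m$-integrable $f$. In particular, these quotas lower the mean biomass.
\end{corollary}

\begin{proof}
We have $\Gamma\le-\mu''(x')/\mu'(x')<0$, which gives the first claim.

For the second, we begin by noting that $M$ is log-concave. Indeed, $(\log m')'(x)=(\lambda\mu(x)/x-2)/x$ is positive and decreasing on a possibly empty interval $(0,x_1)$, and non-positive afterwards. So the $C^1$ function $M$ is the integral of a log-concave function on $(0,x_1)$, and it is concave on $(x_1,\infty)$.

Let $\zeta=x'-X$, where $X$ has distribution $\pi_\infty$. Log-concavity of $M$ gives
\[
\mathbb P(\zeta>z_1+z_2)\le\mathbb P(\zeta>z_1)\,\mathbb P(\zeta>z_2),\qquad z_1,z_2\ge0,
\]
with strict inequality when $z_1,z_2<x'<z_1+z_2$. Integration yields the familiar bound $\mathbb E[\zeta^2]<2\mathbb E[\zeta]^2$. Since $\mu''\ge\mu''(x')$ on $(0,x')$, we also have
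\[
\mu(X)\ge\mu(x')+|\mu'(x')|\,\zeta-\tfrac12|\mu''(x')|\,\zeta^2 .
\]
Taking expectations and using $\pi_\infty(\mu)=\mu(x')$, we obtain $|\mu'(x')|<|\mu''(x')|\,\mathbb E[\zeta]$. Hence $1+\Gamma\,\mathbb E[\zeta]<0$. By Theorem~\ref{thm:lenient} with $f(x)=x$, the mean of $\pi_{nk}$ is smaller than that of $\pi_\infty$ for all large $n$.

Fix such an $n$ for which also $R(nk)>1$, and let $\Delta(x)=\pi_{nk}((0,x))-\pi_\infty((0,x))$. On $(0,x')$, the derivative $\Delta'=(w/Z_{nk}-1/M(x'))m'$ is initially positive and changes sign at most once. On $[x',\infty)$ we have $\Delta<0$. Thus $\Delta$ changes sign exactly once, from positive to negative, at some point $z$. With $f'$ denoting the right derivative,
\[
\pi_\infty(f)-\pi_{nk}(f)=\int_0^\infty f'\Delta\,dx\ge f'(z)\int_0^\infty\Delta\,dx>0,
\]
because the last integral is the difference of the two means.
\end{proof}

The effects in Theorem~\ref{thm:lenient} are small, because the quota is large. If we instead fix the quota and let the noise vanish, the loss of yield disappears but the added risk does not. Let $\mu^*=\mu(x^*)$ denote the maximum sustainable yield of the deterministic model.

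\begin{proposition}\label{prop:noise}
Fix a drift $\mu$ as in Assumption~\ref{ass} and a quota $k$ which is continuous at $x^*$, with $k(x^*)>\mu^*$. Then, as $\sigma\to0$, we have $\beta_\infty-\beta_k=O(\sigma^4)$ and
\[
R(k)\to\frac{e^\ell}{1+\ell}>1,\qquad\text{where }\ \ell=\frac{\mu^*}{k(x^*)-\mu^*}.
\]
\end{proposition}

\begin{proof}
Put $\varepsilon=(x^*)^2/(\lambda\mu^*)$, and write $x=x^*+\varepsilon z$ and $b=x^*+\varepsilon a$, with $a$ in a compact set. The function $p(z)=w_{k,b}(x)m'(x)/m'(x^*)$ satisfies
\[
(\log p)'(z)=\frac{(x^*)^2}{\mu^*}\,\frac{\mu(x)-k(x)\mathbf 1_{\{x\ge b\}}}{x^2}-\frac{2\varepsilon}{x}.
\]
Hence $p(z)\to e^z$ for $z\le a$, and $p(z)\to e^{a-(z-a)/\ell}$ for $z>a$.

For small $\sigma$, the logarithmic derivative is at least $1/2$ when $0<x<b$, since $\mu(x)/x$ is decreasing. It is at most a negative constant when $b<x<2x^*$, since $k$ is non-decreasing. On $[2x^*,\infty)$, both $1$ and $\mu^*-\mu$ are bounded by a multiple of $k-\mu$. By \eqref{eq:flux}, their integrals over this set against $w\,dm/m'(x^*)$ are exponentially small in $1/\varepsilon$. Finally, with $A=|\mu''(x^*)|/2$, the function $(\mu^*-\mu(x))/(A\varepsilon^2)$ tends to $z^2$ and is bounded by a multiple of $z^2$ for $x\le2x^*$.

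We may therefore use dominated convergence. Let $H(b)$ be the average of $\mu$ over $(b,\infty)$ with respect to $w\,dm$. Locally uniformly in $a$,
\[
\frac{\mu^*-G(b)}{A\varepsilon^2}\to(a-1)^2+1,\qquad \frac{\mu^*-H(b)}{A\varepsilon^2}\to(a+\ell)^2+\ell^2,
\]
\[
\frac{M(b)}{\varepsilon m'(x^*)}\to e^a,\qquad \frac{Z(k,b)}{\varepsilon m'(x^*)}\to e^a(1+\ell).
\]
Thus $(H(b)-G(b))/(A\varepsilon^2)\to2(1+\ell)(1-\ell-a)$ and $(\mu(b)-G(b))/(A\varepsilon^2)\to2(1-a)$. The first difference has the sign of $\Phi_k(b)$, and the second changes sign at $x'$. Consequently
\[
\frac{b_k-x^*}{\varepsilon}\to1-\ell,\qquad\frac{x'-x^*}{\varepsilon}\to1 .
\]
It follows that $R(k)\to e/(e^{1-\ell}(1+\ell))$ and that $0<\beta_\infty-\beta_k<\mu^*-G(b_k)=O(\varepsilon^2)$.
\end{proof}

\begin{remark}
The limit $e^\ell/(1+\ell)$ is unbounded as $k(x^*)\downarrow\mu^*$. By the monotonicity in Theorem~\ref{thm:main}, every constant quota $\kappa\le\mu^*$ therefore satisfies $R(\kappa)\to\infty$ as $\sigma\to0$.
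\end{remark}

\section{Illustration}\label{sec:illustration}

Take the logistic drift $\mu(x)=x(1-x)$ and $\sigma=1$, so that $\alpha=1$. Then
\[
\frac{M(x)}{M(\infty)}=1-e^{-2x},\qquad G(x)=\frac{x^2}{e^{2x}-1},
\]
and $x'\approx0.797$ is the positive solution of $1-e^{-2x}=x$. Unrestricted harvesting gives the yield $\beta_\infty\approx0.162$ and the mean biomass $x'-1/2\approx0.297$. By Theorem~\ref{thm:main}, the relative risk of a constant quota rises from $1$ to $e\,x'\approx2.17$ as the quota is tightened. By Theorem~\ref{thm:range}, the relative risks of all quotas fill the interval $(x',e\,x')$.

For the quotas $nx^\eta$ with $\eta\ge0$ we have
\[
\Gamma=\frac{2(\eta-1)}{x'}-\frac{2}{2x'-1},
\]
which vanishes at $\eta_0=1+x'/(2x'-1)\approx2.34$. For large $n$, these quotas backfire when $\eta<\eta_0$ and protect the population when $\eta>\eta_0$. Even a lenient quadratic quota thus raises the risk. They lower the mean biomass when $\eta<\eta_0-x'\approx1.55$. For a lenient constant quota, Theorem~\ref{thm:lenient} shows that, to leading order, each percent of lost yield comes with about $1.6$ percent more risk and $1.8$ percent less mean biomass.

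The effect can be much larger when the noise is small. Table~\ref{tab} lists the limit in Proposition~\ref{prop:noise}, which depends on the drift and the quota only through the ratio $k(x^*)/\mu^*$. For example, a quota set $25$ percent above the maximum sustainable yield costs the harvester nothing in the limit, but it multiplies the time spent at low stock levels by almost eleven.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
$k(x^*)/\mu^*$ & $3$ & $2$ & $1.5$ & $1.25$ & $1.1$\\ \hline
$\lim_{\sigma\to0}R(k)$ & $1.10$ & $1.36$ & $2.46$ & $10.9$ & $2002$
\end{tabular}
\caption{The relative risk in the limit of small noise.}
\label{tab}
\end{table}

\end{document}
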